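\documentclass[reqno,centertags,12pt]{amsart}
\usepackage[letterpaper,margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\odd}{\mathbf{1}_{d\ \mathrm{odd}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}

\begin{document}

\title[Perturbed chiral Gaussian $\beta$-ensembles]{A short derivation of the
eigenvalue densities for rank one perturbations of chiral Gaussian
$\beta$-ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Chiral ensembles, rank one perturbations, Jacobi matrices, resultants}

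\begin{abstract}
We give a short, elementary proof of the Alpan--Kozhan formulas for the joint
eigenvalue density of the tridiagonal chiral Gaussian $\beta$-ensemble
($\beta>0$) with $l$ or $il$ added to its $(1,1)$-entry. Here $l>0$ is fixed in
the first case, and is an independent random variable with a density in the
second. One change of variables, from the matrix entries to the coefficients of
the characteristic polynomial, gives both densities with their supports and
normalization constants.
\end{abstract}

\maketitle

\section{Introduction}

Consider the block matrix
\begin{equation}\label{eq:dense}
\begin{pmatrix}\Gamma & X\\ X^* & \mathbf{0}_{n\times n}\end{pmatrix},
\end{equation}
in which $X$ is an $m\times n$ Gaussian matrix over the reals, the complex
numbers, or the quaternions ($\beta=1,2,4$), and $\Gamma$ is a Hermitian or
anti-Hermitian matrix of rank one, independent of $X$. Alpan and
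Kozhan~\cite{AK} reduced~\eqref{eq:dense} to a tridiagonal model that is defined
for every $\beta>0$. Their main results, \cite[Theorems~6.1 and~7.1]{AK}, give
the joint eigenvalue density of this model.

We reprove these results, for all $m,n\ge1$ and $\beta>0$, as
Theorems~\ref{th:H} and~\ref{th:nonH}. The proof rests on one observation. If
$z_j$ are the eigenvalues of the tridiagonal model, then $\prod_j|z_j|$ and
$\prod_{j,k}|z_j+z_k|$ are monomials in the matrix entries
(Section~\ref{s:models}). So is the Jacobian of the map from the entries to the
characteristic polynomial (Section~\ref{s:jac}). These formulas determine the
range of that map (Section~\ref{s:loc}). The density of the entries is itself a
monomial times a Gaussian factor, so a comparison of exponents gives the law of
the characteristic polynomial (Section~\ref{s:law}). Passing from its
coefficients to its zeros adds a Vandermonde factor (Sections~\ref{s:H}
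and~\ref{s:nonH}).

The proof in~\cite{AK}, the only earlier one we know of, goes through the
spectral measure of the unperturbed matrix, as do the related
papers~\cite{AK2,Koz}. It needs the joint law of the eigenvalues and spectral
weights of the $\beta$-Laguerre ensemble~\cite{DE,Koz}, a Jacobian
from~\cite{Koz}, and the inverse spectral theorems of Holtz~\cite{Hol} and
Arlinski\u{\i}--Tsekanovski\u{\i}~\cite{AT}. The spectral variables are then
eliminated by residue computations in four cases, according to the type of the
perturbation and to whether $m\le n$. We use none of these ingredients, and
the four cases become one computation. Beyond calculus and basic algebra, the
only fact we quote is the interlacing of eigenvalues under a Hermitian rank one
perturbation.

The algebra involved is classical. Up to a scalar factor and a similarity, our
matrices are the Schwarz matrices of stability theory, and the recurrence that
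we use is Routh's algorithm run backwards; see Wall~\cite{Wal} and
Tyaglov~\cite{Tya}. Identity~\eqref{eq:pairs} is a form of Orlando's
formula~\cite{Orl}, and we prove it by Schur's induction for
resultants~\cite{Sch}. A Jacobian computation of the same kind as
Lemma~\ref{l:jac} occurs, over $p$-adic fields and for a different purpose, in
Sparling~\cite[Section~10]{Spa}. The strategy of going straight from independent
recurrence coefficients to the coefficients of a polynomial was used on the unit
circle by Killip and Kozhan~\cite{KK}, for truncated unitary and orthogonal
matrices. Our contribution is to show that these tools alone yield the theorems
of~\cite{AK}. For a survey of exact results on rank one perturbations,
see~\cite{For}.

\section{Jacobi matrix models}\label{s:models}

\subsection{The ensemble and its perturbations}\label{ss:ens}

Fix $\beta>0$ and integers $m,n\ge1$. Let
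\[
(\nu_0,\nu_1,\nu_2,\nu_3,\ldots)=(m,\,n,\,m-1,\,n-1,\ldots),
\]
and let $N$ be the first index with $\nu_N=0$. Thus $N=2m$ if $m\le n$, and
$N=2n+1$ if $m\ge n+1$. The chiral Gaussian $\beta$-ensemble (chG$\beta$E) is
the $N\times N$ random matrix
\[
\calJ=\begin{pmatrix}
0&a_1\\ a_1&0&\ddots\\ &\ddots&\ddots&a_{N-1}\\ &&a_{N-1}&0
\end{pmatrix},
\qquad a_k\sim\chi_{\beta\nu_k}\ \text{independent}.
\]
Here $a\sim\chi_{2s}$ means that $a>0$ and that $a^2$ has density
$t^{s-1}e^{-t/2}/(2^s\Gamma(s))$. With $I_{1\times1}=e_1e_1^*$, the
perturbations that we study are
\begin{equation}\label{eq:model}
\calJ_{\theta l}=\calJ+\theta l I_{1\times1},\qquad l>0,\quad\theta\in\{1,i\}.
\end{equation}
The main theorems, here as in~\cite{AK}, are statements about~\eqref{eq:model}.
For its connection with~\eqref{eq:dense}, which plays no part in the proofs,
see~\cite[Section~2]{AK}.

Put $\gamma=|m-n-\frac12|$. The term $\nu_{N-1}$ is $n-m+1$ if $m\le n$ and
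$m-n$ otherwise, so it always equals $\gamma+\frac12$. Since $\nu_N=0$ and
$\nu_{k-2}=\nu_k+1$, we have
\begin{equation}\label{eq:nu}
\nu_{N-d}=\tfrac d2+\gamma\,\odd,\qquad 0\le d\le N.
\end{equation}
Because of this formula, we will not have to distinguish between $m\le n$ and
$m\ge n+1$. The constants in the results are
\begin{equation}\label{eq:const}
\alpha=\frac{\beta\gamma-1}{2},\qquad
C=2^{\frac{N(\beta-2)}4}\prod_{k=1}^{N-1}2^{\beta\nu_k/2}\,\Gamma(\beta\nu_k/2).
\end{equation}

\subsection{The characteristic polynomial}

Until the end of Section~\ref{s:loc}, the entries $a_k$ and $l$ are arbitrary
positive numbers. We number them from the bottom of the matrix, setting
\[
t_d=a_{N-d}^2\quad(1\le d<N),\qquad t_N=l.
\]
Let $z_1,\ldots,z_N$ be the eigenvalues of $\calJ_{\theta l}$, with algebraic
multiplicity. Put $\zeta_j=z_j/\theta$ and
\[
\kappa(z)=\det(z-\theta^{-1}\calJ_{\theta l})=\prod_{j=1}^N(z-\zeta_j)
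=z^N+\sum_{j=0}^{N-1}\kappa_jz^j .
\]
Let $p_d$ be the characteristic polynomial of the lower right $d\times d$ block
of $\theta^{-1}\calJ$. Then $p_0=1$ and $p_1=z$. As
$\theta^{-2}=\theta^2=\pm1$, expansion along the first row gives
\begin{equation}\label{eq:rec}
p_{d+1}=zp_d-\theta^2t_d\,p_{d-1}\quad(1\le d<N),\qquad
\kappa=p_N-t_N\,p_{N-1}.
\end{equation}
In particular, all these polynomials are real, and $p_d(-z)=(-1)^dp_d(z)$.

\begin{lemma}\label{l:id}
For $\theta\in\{1,i\}$ and $t_1,\ldots,t_N>0$,
\begin{gather}
\sum_{j=1}^N z_j=\theta l,\qquad
\sum_{j=1}^N z_j^2=\theta^2l^2+2\sum_{d=1}^{N-1}t_d,\label{eq:trace}\\
\prod_{j=1}^N|z_j|=\prod_{\substack{1\le d\le N\\ d\ \mathrm{odd}}}t_d,
\label{eq:det}\\
\prod_{j,k=1}^N|z_j+z_k|=2^N\prod_{d=1}^N t_d^{\,d}.\label{eq:pairs}
\end{gather}
\end{lemma}

\begin{proof}
The sums in~\eqref{eq:trace} are the traces of $\calJ_{\theta l}$ and of its
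square. By~\eqref{eq:rec}, $p_d(0)=0$ for odd $d$, and
$|p_d(0)|=t_1t_3\cdots t_{d-1}$ for even $d$. Evaluating $|\kappa(0)|$ now
gives~\eqref{eq:det}.

For monic polynomials $f$ and $g$, let $R(f,g)$ be the product of $|g|$ over the
zeros of $f$, counted with multiplicity. This is the product of all distances
between a zero of $f$ and a zero of $g$, so $R(f,g)=R(g,f)$.
By~\eqref{eq:rec}, $|p_{d+1}|=t_d|p_{d-1}|$ at each of the $d$ zeros of $p_d$,
whence
\[
R(p_{d+1},p_d)=t_d^{\,d}\,R(p_d,p_{d-1}),\qquad R(p_1,p_0)=1.
\]
Since $\kappa=p_N$ at the zeros of $p_{N-1}$, it follows that
\[
R(\kappa,p_{N-1})=R(p_N,p_{N-1})=\prod_{d=1}^{N-1}t_d^{\,d}.
\]
Finally, by parity, $(-1)^N\kappa(-z)=\kappa(z)+2t_Np_{N-1}(z)$. Therefore
\[
\prod_{j,k=1}^N|z_j+z_k|=\prod_{j=1}^N|\kappa(-\zeta_j)|
=(2t_N)^N R(\kappa,p_{N-1}),
\]
which is~\eqref{eq:pairs}.
\end{proof}

\section{Jacobians}\label{s:jac}

We identify a real monic polynomial $\kappa$ of degree $N$ with the point
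$(\kappa_0,\ldots,\kappa_{N-1})$ of $\bbR^N$. For either value of $\theta$,
the recurrence~\eqref{eq:rec} defines a polynomial map
\[
\Phi_\theta:(0,\infty)^N\to\bbR^N,\qquad (t_1,\ldots,t_N)\mapsto\kappa .
\]

\begin{lemma}\label{l:jac}
The map $\Phi_\theta$ is injective, and
\begin{equation}\label{eq:jac}
\left|\det\frac{\partial(\kappa_0,\ldots,\kappa_{N-2})}
{\partial(t_1,\ldots,t_{N-1})}\right|
=\left|\det\frac{\partial(\kappa_0,\ldots,\kappa_{N-1})}
{\partial(t_1,\ldots,t_{N})}\right|
=\prod_{d=1}^N t_d^{\lfloor (d-1)/2\rfloor}.
\end{equation}
\end{lemma}

\begin{proof}
The first equality holds because $\kappa_{N-1}=-t_N$.

Let $\calP_d$ be the space of real polynomials
$z^d+u_1z^{d-2}+u_2z^{d-4}+\cdots$, with the $\lfloor d/2\rfloor$ numbers $u_j$
as coordinates. By~\eqref{eq:rec}, $\Phi_\theta$ is a composition of $N$ steps.
Step $d$ leaves $t_{d+1},\ldots,t_N$ alone and sends
\[
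(p_d,p_{d-1},t_d)\in\calP_d\times\calP_{d-1}\times(0,\infty)
\]
to $(p_{d+1},p_d)$ if $d<N$, and to $\kappa$ if $d=N$. Both its input and its
output have $d$ coordinates.

We perform this step in two moves. First, replace $(p_{d-1},t_d)$ by
$q=t_dp_{d-1}$. With $r=\lfloor(d-1)/2\rfloor$, this is the map
\[
(u_1,\ldots,u_r,t_d)\mapsto(t_d,t_du_1,\ldots,t_du_r),
\]
which is injective and has Jacobian $\pm t_d^{\,r}$. Second, if $d<N$, keep
$p_d$ and replace $q$ by $p_{d+1}=zp_d-\theta^2q$. Up to a sign, this translates
the coefficients of $q$ by amounts that depend only on $p_d$. If $d=N$, form
$\kappa=p_N-q$, which merely interleaves the coefficients of $p_N$ and $-q$.
In both cases the second move is injective and has Jacobian $\pm1$. The chain
rule completes the proof.
\end{proof}

We also need the familiar Jacobian of the map from the zeros of a monic
polynomial to its coefficients, as a polynomial map of $\bbC^N$:
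\begin{equation}\label{eq:vdm}
\det\frac{\partial(\kappa_0,\ldots,\kappa_{N-1})}
{\partial(\zeta_1,\ldots,\zeta_N)}=\pm\prod_{j<k}(\zeta_j-\zeta_k).
\end{equation}
To see it, note that
$\partial\kappa(z)/\partial\zeta_j=-\prod_{k\ne j}(z-\zeta_k)$ vanishes at
$\zeta_k$ for $k\ne j$. So the Vandermonde matrix of the zeros times the
Jacobian matrix is diagonal, with determinant
$\pm\prod_{j<k}(\zeta_j-\zeta_k)^2$.

\section{Location of the eigenvalues}\label{s:loc}

Let $\Omega_1$ be the set of monic polynomials of degree $N$ whose zeros are
real and can be labeled so that
\begin{equation}\label{eq:cone}
\zeta_1>-\zeta_2>\zeta_3>\cdots>(-1)^{N-1}\zeta_N>0 .
\end{equation}
Let $\Omega_i$ be the set of real monic polynomials of degree $N$ whose zeros
all have positive real part. The next statement is known;
see~\cite{Hol} for $\theta=1$ and~\cite{Wal,AT} for $\theta=i$. We deduce it
from the two lemmas above.

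\begin{proposition}\label{p:range}
For $\theta\in\{1,i\}$, the map $\Phi_\theta$ is a diffeomorphism of
$(0,\infty)^N$ onto $\Omega_\theta$.
\end{proposition}

\begin{proof}
We first show that the image lies in $\Omega_\theta$. By~\eqref{eq:pairs},
\begin{equation}\label{eq:nonzero}
z_j+z_k\ne0\qquad\text{for all }j,k,\text{ including }j=k.
\end{equation}

Let $\theta=i$. If $v$ is a unit eigenvector for $z_j$, then
$\Im z_j=\Im(v^*\calJ_{il}v)=l|v_1|^2$, so $\Re\zeta_j\ge0$. As $\bar\zeta_j$ is
also a zero of $\kappa$, \eqref{eq:nonzero} rules out $\Re\zeta_j=0$.

Let $\theta=1$. Recall that if a positive semi-definite matrix of rank one is
added to a Hermitian matrix, then the new eigenvalues $\lambda_j'$ and the old
ones $\lambda_j$ satisfy
$\lambda_1'\ge\lambda_1\ge\lambda_2'\ge\cdots\ge\lambda_N'\ge\lambda_N$
\cite[Section~4.3]{HJ}. With $W=\operatorname{diag}(1,-1,1,\ldots)$ we have
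$W\calJ_lW^{-1}=-\calJ_l+2lI_{1\times1}$. Hence the eigenvalues
$\mu_1\ge\cdots\ge\mu_N$ of $\calJ_l$ satisfy
\[
\mu_1\ge-\mu_N\ge\mu_2\ge-\mu_{N-1}\ge\cdots\ge\mu_N\ge-\mu_1 .
\]
All these inequalities are strict by~\eqref{eq:nonzero}. The $2N$ terms are
symmetric about $0$, so the first $N$ of them are positive. This
is~\eqref{eq:cone} for the labeling $\mu_1,\mu_N,\mu_2,\mu_{N-1},\ldots$.

By Lemma~\ref{l:jac} and the inverse function theorem, $\Phi_\theta$ is a
diffeomorphism onto an open subset of $\bbR^N$. This subset is also closed in
$\Omega_\theta$. Indeed, suppose that
$\Phi_\theta(t^{(r)})\to\kappa\in\Omega_\theta$. The left-hand sides
of~\eqref{eq:trace} and~\eqref{eq:pairs} are continuous functions of the
polynomial. By~\eqref{eq:trace} the sequence $t^{(r)}$ is bounded, so it has a
limit point $t\in[0,\infty)^N$. The left-hand side of~\eqref{eq:pairs} does not
vanish on $\Omega_\theta$, so every $t_d$ is positive, and
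$\kappa=\Phi_\theta(t)$.

It remains to see that $\Omega_\theta$ is connected. The set $\Omega_1$ is a
continuous image of the convex cone~\eqref{eq:cone}. In $\Omega_i$, moving the
zeros along the segments $(1-s)\zeta_j+s$, $0\le s\le1$, joins any polynomial
to $(z-1)^N$.
\end{proof}

\section{Distribution of the characteristic polynomial}\label{s:law}

\begin{proposition}\label{p:law}
Let $\calJ$ be drawn from chG$\beta$E, and fix $l>0$ and $\theta\in\{1,i\}$.
Then $\kappa$ is distributed on $\{\kappa\in\Omega_\theta:\kappa_{N-1}=-l\}$
with density
\begin{equation}\label{eq:g}
g_\theta=\frac1C\,l^{1-\frac{m\beta}2}e^{\theta^2l^2/4}
\prod_{j=1}^N|z_j|^{\alpha}e^{-z_j^2/4}
\prod_{j,k=1}^N|z_j+z_k|^{\frac{\beta-2}4}
\end{equation}
with respect to $d\kappa_0\cdots d\kappa_{N-2}$, where $\alpha$ and $C$ are given
by~\eqref{eq:const}.
\end{proposition}

\begin{proof}
Put $s_d=\beta\nu_{N-d}/2$, so that $s_N=m\beta/2$, and put
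$C_0=\prod_{d<N}2^{s_d}\Gamma(s_d)$. The density of $(t_1,\ldots,t_{N-1})$ is
$C_0^{-1}\prod_{d<N}t_d^{s_d-1}e^{-t_d/2}$. By Proposition~\ref{p:range}
and~\eqref{eq:jac}, the density of $\kappa$ on the stated set is
\[
\frac{l^{1-s_N}}{C_0}\,\exp\Big(-\frac12\sum_{d=1}^{N-1}t_d\Big)
\prod_{d=1}^{N}t_d^{\,s_d-1-\lfloor(d-1)/2\rfloor},
\]
where we have multiplied and divided by $t_N^{s_N-1}=l^{s_N-1}$. Now
$1+\lfloor(d-1)/2\rfloor=\frac d2+\frac12\odd$, so~\eqref{eq:nu} gives
\[
s_d-1-\Big\lfloor\frac{d-1}2\Big\rfloor=\frac{\beta-2}4\,d+\alpha\,\odd .
\]
By~\eqref{eq:det} and~\eqref{eq:pairs}, the product over $d$ therefore equals
\[
\Big(2^{-N}\prod_{j,k=1}^N|z_j+z_k|\Big)^{\frac{\beta-2}4}
\prod_{j=1}^N|z_j|^\alpha .
\]
By~\eqref{eq:trace}, the exponential equals
$e^{\theta^2l^2/4}\prod_je^{-z_j^2/4}$. Since $C=2^{N(\beta-2)/4}C_0$, we
obtain~\eqref{eq:g}.
\end{proof}

\section{Eigenvalues for rank one Hermitian perturbations}\label{s:H}

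\begin{theorem}[{\cite[Theorem 6.1]{AK}}]\label{th:H}
Let $\beta>0$ and $m,n\ge1$, let $\calJ$ be drawn from chG$\beta$E, and fix
$l>0$. Let $N=\min(2m,2n+1)$, and let $\alpha$ and $C$ be as
in~\eqref{eq:const}. The eigenvalues of $\calJ+lI_{1\times1}$ range over the set
\[
\Big\{(z_j)_{j=1}^N:\ \sum_{j=1}^Nz_j=l,\quad
z_1>-z_2>z_3>\cdots>(-1)^{N-1}z_N>0\Big\},
\]
and their law on it is
\begin{multline}\label{eq:H}
\frac1C\,l^{1-\frac{m\beta}2}e^{l^2/4}\prod_{j=1}^N|z_j|^\alpha e^{-z_j^2/4}\\
\times\prod_{1\le j<k\le N}|z_j-z_k|\prod_{j,k=1}^N|z_j+z_k|^{\frac{\beta-2}4}
\,dz_1\cdots dz_{N-1}.
\end{multline}
\end{theorem}

\begin{remarks}
1. The formulas in~\cite{AK} use the parameter $a=|n-m|+1-2/\beta$. Our
$\alpha$ equals $(2\beta a-\beta+2)/4$ if $m\le n$, and
$(2\beta m-2\beta n-\beta-2)/4$ if $m\ge n+1$. These are the exponents in parts
(i) and (ii) there.

2. The normalization constants agree too. With $s=\min(m,n)$, those
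of~\cite{AK} are
\[
\frac{2^{N(\beta-2)/4}}{\Gamma(\beta m/2)}\cdot
\frac{h\,\Gamma(\beta/2)^s}{s!}\cdot
\begin{cases}1,& m\le n,\\ \Gamma(\beta(m-n)/2),& m\ge n+1,\end{cases}
\]
where, once the value of $a$ is inserted,
\[
h=2^{\beta mn/2}\prod_{j=1}^s
\frac{\Gamma(1+\beta j/2)\,\Gamma(\beta(|n-m|+j)/2)}{\Gamma(1+\beta/2)} .
\]
By $\Gamma(1+x)=x\Gamma(x)$, the middle factor is
$2^{\beta mn/2}\prod_{k=0}^{2s-1}\Gamma(\beta\nu_k/2)$. Division by
$\Gamma(\beta m/2)$ removes the term $k=0$, and for $m\ge n+1$ the last factor
supplies the term $k=2n$. The result is $C$, because
$\sum_{k=1}^{N-1}\nu_k=\sum_{k=1}^{N-1}(\nu_{k-1}\nu_k-\nu_k\nu_{k+1})=mn$.
\end{remarks}

\begin{proof}
Here $\theta=1$ and $z_j=\zeta_j$. The map from zeros to coefficients takes the
stated set bijectively onto $\{\kappa\in\Omega_1:\kappa_{N-1}=-l\}$.
In~\eqref{eq:vdm}, replace the variable $z_N$ by $l=\sum_jz_j$, a substitution
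of determinant $1$. Since $\kappa_{N-1}=-l$, we find that at fixed $l$
\[
\left|\det\frac{\partial(\kappa_0,\ldots,\kappa_{N-2})}
{\partial(z_1,\ldots,z_{N-1})}\right|=\prod_{j<k}|z_j-z_k|.
\]
Multiplying the density $g_1$ of Proposition~\ref{p:law} by this factor
gives~\eqref{eq:H}.
\end{proof}

\section{Eigenvalues for rank one non-Hermitian perturbations}\label{s:nonH}

Let $X_N$ be the set of unordered configurations of $N$ points in
$\{\Im z>0\}$, counted with multiplicity, that are invariant under
$z\mapsto-\bar z$. For $L+2M=N$, a configuration with $L$ points on the
imaginary axis and $M$ mirror pairs can be written as
\begin{equation}\label{eq:param}
iy_j\quad(1\le j\le L),\qquad \pm x_j+iy_j\quad(L<j\le L+M),
\end{equation}
with $x_j\in\bbR$ and $y_j>0$. For a symmetric function $f$, a random
configuration in $X_N$ is said to have the law $f\,|\bigwedge_{j=1}^N dz_j|$ if
\begin{equation}\label{eq:wedge}
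\mathbb{E}\,\varphi=\sum_{L+2M=N}\frac{2^M}{L!\,M!\,2^M}\int\varphi f\,
\prod_{j=1}^Ldy_j\prod_{j=L+1}^{L+M}dx_j\,dy_j
\end{equation}
for every bounded Borel function $\varphi$ on $X_N$. The integrals run over all
$x_j\in\bbR$ and $y_j>0$, with $\varphi f$ evaluated at~\eqref{eq:param}. The
weights in~\eqref{eq:wedge} are those of~\cite[Section~7]{AK}.

\begin{theorem}[{\cite[Theorem 7.1]{AK}}]\label{th:nonH}
Let $\beta>0$ and $m,n\ge1$, let $\calJ$ be drawn from chG$\beta$E, and let $l$
be independent of $\calJ$ with density $F$ on $(0,\infty)$. Let
$N=\min(2m,2n+1)$, and let $\alpha$ and $C$ be as in~\eqref{eq:const}. The
eigenvalues of $\calJ+ilI_{1\times1}$ form a configuration in $X_N$ with the law
\begin{multline}\label{eq:nonH}
\frac1C\,F(l)\,l^{1-\frac{m\beta}2}e^{-l^2/4}
\prod_{j=1}^N|z_j|^\alpha e^{-z_j^2/4}\\
\times\prod_{1\le j<k\le N}|z_j-z_k|
\prod_{j,k=1}^N|z_j-\bar z_k|^{\frac{\beta-2}4}\,
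\Big|\bigwedge_{j=1}^Ndz_j\Big|,
\end{multline}
where $l=|\sum_jz_j|$.
\end{theorem}

\begin{remarks}
1. The constants are the same as in Theorem~\ref{th:H}, so the remarks made
there identify~\eqref{eq:nonH} with both parts of~\cite[Theorem~7.1]{AK}.

2. For deterministic $l$, Proposition~\ref{p:law} with $\theta=i$ gives the law
of the spectrum in the coordinates $\kappa_0,\ldots,\kappa_{N-2}$.
\end{remarks}

\begin{proof}
Here $\theta=i$, and $z_j=i\zeta_j$ identifies $\Omega_i$ with $X_N$. Since
$\kappa_{N-1}=-l$, Proposition~\ref{p:law} and independence show that
$(\kappa_0,\ldots,\kappa_{N-1})$ has density $F(l)g_i$ on $\Omega_i$. We may
discard the polynomials with a multiple zero: they lie in the zero set of the
discriminant, which is Lebesgue null.

Each remaining polynomial has $L$ real zeros and $M$ pairs of non-real zeros,
for some $L+2M=N$. It has exactly $L!\,M!\,2^M$
representations~\eqref{eq:param}, obtained by permuting the points on the axis,
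permuting the pairs, and changing the signs of the $x_j$. The linear map
$(x,y)\mapsto(y-ix,y+ix)$, which produces a pair of zeros, has determinant $2i$.
So by~\eqref{eq:vdm}, the Jacobian of $(\kappa_0,\ldots,\kappa_{N-1})$ with
respect to the $x_j$ and $y_j$ has modulus $2^M\prod_{j<k}|z_j-z_k|$.
Hence~\eqref{eq:wedge} holds with
\[
f=F(l)\,g_i\prod_{j<k}|z_j-z_k|.
\]
Finally, $z\mapsto-\bar z$ permutes the eigenvalues, so
$\prod_{j,k}|z_j+z_k|=\prod_{j,k}|z_j-\bar z_k|$. This turns $f$ into the
density in~\eqref{eq:nonH}.
\end{proof}

\end{document}
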